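# LIMIT POINTS OF THE CONDITIONED DIRICHLET POSTERIOR OF THE MEDIAN: A THREE-ATOM THEOREM

Claude

*Autonomous unpublished manuscript*

Doss (1985b) showed that the posterior of the median can be inconsistent when the error distribution has a Dirichlet prior conditioned to have median 0. The extent of this failure is studied here. Suppose that the prior guess has a bounded, positive, continuous density, and that the true c.d.f. is continuous and strictly increasing. It is shown that, almost surely, every limit point of the posterior is carried by at most three points. Under regularity conditions, if the asymptotic support $S$ excludes the median, the limit points are exactly the probability measures carried by at most three points of $S$. For the standard normal prior guess, a nonempty compact set is the set $S$ of some smooth positive density if and only if its diameter is less than $(2\log 2)^{1/2}$. The exact range of validity of Doss's Cauchy example is also found.

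## 1. Introduction

Consider observations $X_i=\theta+\varepsilon_i$, where the errors are i.i.d. with median 0. In the model of Doss (1985a), $\theta$ has a prior $\nu$. The error distribution is independent of $\theta$ and has the prior $\mathscr D^*_\alpha$, a Dirichlet prior with parameter $\alpha$ conditioned to have median 0. The normalized measure $\alpha_0$ is the prior guess. Write $\nu_n$ for the posterior of $\theta$ and $\hat\theta_n$ for its mean.

Now let the $X_i$ be i.i.d. from a fixed c.d.f. $F$. Doss (1985b) exhibited three kinds of inconsistency: convergence to a wrong point, oscillation between two diffuse measures when $F$ has an atom at its median, and visits to every point mass when $F$ is a sufficiently dispersed Cauchy law. His Theorem 2 confines the posterior to a set $S$ of minimizers. It does not say what happens inside $S$, and he remarks that examples in which $S$ has several points are hard to construct.

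The question considered here is which other kinds of behavior are possible. A *limit point* of the posterior is a vague limit of a subsequence of $\{\nu_n\}$, where the subsequence may depend on the data. Throughout, $\alpha_0$ has a bounded, positive, continuous density. The results are as follows.

(a) Let $F$ be continuous and strictly increasing. The probability that $k$ given disjoint compact sets each receive posterior mass at least $\varepsilon$ is $O(n^{-(k-1)/2})$. Hence, almost surely, every limit point is carried by at most three points. No moments are needed, and $\nu$ is arbitrary. If $\alpha_0$ is standard normal and $\nu$ has full support, the bound of three holds for every continuous $F$.

(b) These bounds cannot be improved. Assume smoothness and moment conditions (A1–A3 below), and that $S$ excludes the median. Then $\nu_n$ is near a given $k$-atom measure on $S$ with probability of exact order $n^{-(k-1)/2}$. Almost surely, every probability measure carried by at most three points of $S$ is a limit point.

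(c) For standard normal $\alpha_0$, every nonempty compact set of diameter less than $(2\log2)^{1/2}$ occurs as $S$ in (b), and no other set does. For example, $\hat\theta_n$ can have a limit law supported by the Cantor set while its almost sure limit points fill $[0,1]$.

(d) For standard normal $\alpha_0$, a prior $\nu$ with full support and Cauchy data of scale $\sigma$, every point mass is a limit point if and only if $\sigma\ge\sigma_*$, an explicit positive constant. If $\nu$ has a mean, the Bayes estimates are nevertheless dense in $\mathscr R$ for every $\sigma>0$.

Berk (1966) showed that the posterior in an incorrect dominated model concentrates on a set of minimizers and need not converge; see also Bunke and Milhaud (1998). Diaconis and Freedman (1986a, b) found oscillation between two wrong values in Dirichlet location models. Hjort (1996) extended Doss's formula to other constraints, and Linero (2026) gives a recent example of inconsistency. To my knowledge, none of this work determines the set of limit points. For a *finite* parameter space the log posterior odds form a random walk, and the number three comes from the recurrence theorem of Chung and Fuchs (1951). That theorem does not apply to $\nu_n$. Its replacement below also gives a supplement to Berk's theorem: in any model with positive, jointly continuous densities, each limit point lies in an exponential family of dimension at most two on the support of the true distribution.

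Section 2 contains the heuristics and four lemmas. The upper bounds are proved in Section 3, and the lower bounds and examples in Section 4. Section 5 is a summary.

## 2. Preliminaries and heuristics

From now on $F$ is continuous. Let $\ell=\log\alpha_0'$, and let $F_n$ be the empirical c.d.f. The observations are a.s. distinct, so formulas (2.1) and (2.2) of Doss (1985b) give

$$\nu_n(d\theta)\propto e^{\Lambda_n(\theta)}\nu(d\theta),\qquad \Lambda_n(\theta)=\sum_{i=1}^n\ell(X_i-\theta)-\gamma_n(nF_n(\theta)),\tag{2.1}$$

where

$$\gamma_n(k)=\log\Gamma(\tfrac12\alpha(\infty)+k)+\log\Gamma(\tfrac12\alpha(\infty)+n-k)-n\log n+n .$$

Put $\psi(t)=t\log t+(1-t)\log(1-t)$ on $[0,1]$. By Stirling's formula, uniformly in $0\le k\le n$,

$$\gamma_n(k)=n\psi(k/n)+O(\log n).\tag{2.2}$$

Also, uniformly for $k/n$ in compact subsets of $(0,1)$,

$$\gamma_n(k+1)-\gamma_n(k)=\log\frac{\frac12\alpha(\infty)+k}{\frac12\alpha(\infty)+n-k-1}=\psi'(k/n)+O(1/n).\tag{2.3}$$

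For disjoint sets $I_0,\dots,I_d$ of positive prior mass, let

$$Z_j=\log\int_{I_j}e^{\Lambda_n}\,d\nu,\qquad z=(Z_1-Z_0,\dots,Z_d-Z_0).\tag{2.4}$$

These sets share the posterior mass only when $z$ is bounded. Heuristically, $z$ resembles a random walk in $\mathscr R^d$, which can return infinitely often only if $d\le2$. However, $Z_j$ is the logarithm of the integral of a rough random function, and no random walk approximation with bounded error is available. The proofs use instead the effect on $z$ of replacing one observation, which is almost deterministic.

Below, $\|\cdot\|$ is the $\ell_1$ norm and $e_j$ is the $j$th unit vector. The letters $c$ and $C$ denote positive constants that may change from line to line.

LEMMA 1. *Let $Q$ be a box in $\mathbb Z^d$, let $b_1,\dots,b_d$ be nonzero, and put $b=\min|b_j|$. Suppose that $z:Q\to\mathscr R^d$ satisfies*

$$\|z(k+e_j)-z(k)-b_je_j\|\le b/2\quad\text{whenever }k,\,k+e_j\in Q.\tag{2.5}$$

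(1) *At most $(1+4\rho/b)^d$ points of $Q$ satisfy $\|z(k)\|\le\rho$.*

(2) *Let $y\in\mathscr R^d$ and $s=2\|z(k)-y\|/b$. If $Q$ contains all lattice points within distance $s+1$ of $k$, then some $k'$ with $\|k'-k\|\le s$ satisfies $|z_j(k')-y_j|\le|b_j|$ for every $j$.*

PROOF. Summing (2.5) along a shortest lattice path gives $\|z(k')-z(k)\|\ge(b/2)\|k'-k\|$, which proves (1). If $|z_j-y_j|>|b_j|$, one of the steps $\pm e_j$ reduces $\|z-y\|$ by at least $b/2$. This can be repeated at most $s$ times, which proves (2). □

Let $P$ be a probability measure, and let $L_j,R_j$, $1\le j\le d$, be sets of positive probability, not necessarily disjoint. A *$j$-exchange* replaces one sample point lying in $R_j$ by a point of $L_j$.

The following representation of a sample of size $r$ will be used twice. For small $\kappa>0$ there is a probability measure $P_0$ with

$$P=(1-2d\kappa)P_0+\kappa\sum_{j=1}^d\,[P(\cdot\,|L_j)+P(\cdot\,|R_j)].$$

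Draw multinomial counts $r_0,\dots,r_d$ with total $r$ and probabilities $1-2d\kappa,2\kappa,\dots,2\kappa$. Draw $r_0$ points from $P_0$. For each $j\ge1$, draw $r_j$ pairs from $P(\cdot\,|L_j)\times P(\cdot\,|R_j)$. Let $\mathscr G$ be the $\sigma$ field generated by all these draws.

For $k\in Q=\prod_{j=1}^d\{0,\dots,r_j\}$, let $x(k)$ consist of the $r_0$ points and, for each $j$, the first members of the first $k_j$ pairs and the second members of the remaining pairs. Then $x(k+e_j)$ arises from $x(k)$ by a $j$-exchange. Given $\mathscr G$, let $K_1,\dots,K_d$ be independent binomial $(r_j,\frac12)$ variables. Apart from its order,

$$x(K)\ \text{is an i.i.d. sample from }P.\tag{2.6}$$

The next lemma is a nonlinear form of the Littlewood–Offord inequality. The idea of counting along chains comes from the Sperner-type argument of Erdős (1945).

LEMMA 2. *For each basis $v_1,\dots,v_d$ of $\mathscr R^d$ there is an $\eta_0>0$ with the following property. Let $G$ be a symmetric measurable set of samples of size $r$ that is preserved by exchanges and their inverses. Let $z:G\to\mathscr R^d$ be symmetric and measurable, and suppose that every $j$-exchange changes $z$ by a vector within $\eta_0$ of $v_j$. Then an i.i.d. sample $X$ satisfies*

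$$P\{X\in G,\ \|z(X)\|\le\rho\}\le Cr^{-d/2},$$

*where $C$ depends only on the basis, $\kappa$ and $\rho$.*

PROOF. Apply the linear map that sends $v_j$ to $e_j$, and choose $\eta_0$ so that (2.5) then holds with $b_j=1$. Given $\mathscr G$, either all or none of the $x(k)$ lie in $G$. By Lemma 1(1), the event confines $K$ to a bounded number of values. Each value has conditional probability at most $C\prod_{j\ge1}(1+r_j)^{-1/2}$. Finally, $r_j\ge\kappa r$ for all $j\ge1$, except with exponentially small probability. □

LEMMA 3. *Let $E_n$ be an event that depends symmetrically on $X_1,\dots,X_n$, and let $0\le s\le1$. Suppose that for all $n\ge n_0$ and $0\le m<n$,*

$$P(E_n)\ge cn^{-s},\qquad P(E_n|X_1,\dots,X_m)\le C(n-m)^{-s}.$$

*Then a.s. $E_n$ occurs infinitely often.*

PROOF. Let $Y_N$ count the $E_n$ that occur with $n_0\le n\le N$, and let $a_N=\sum_{n\le N}n^{-s}$. For large $N$ we have $EY_N\ge ca_N\to\infty$ and $EY_N^2\le Ca_N^2$. By Kochen and Stone (1964),

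$$P(E_n\text{ i.o.})\ge\limsup\,(EY_N)^2/EY_N^2>0.$$

The Hewitt–Savage 0–1 law completes the proof. □

For normal $\alpha_0$, let $S(\mu)$ be the set of minimizers of $\frac12(\theta-\mu)^2+\psi(F(\theta))$.

LEMMA 4. *Let $\alpha_0$ be standard normal and $\operatorname{supp}\nu=\mathscr R$.*

(1) *Almost surely, the following hold along every subsequence. If $\bar X_n\to\mu\in\mathscr R$, then $d\nu_n/d\nu\to0$ uniformly outside any open set containing $S(\mu)$. If $|\bar X_n|\to\infty$, then $\nu_n\to0$ vaguely.*

(2) *$F$ is one-to-one on $S(\mu)$. Moreover, $S(\mu)$ is contained in $\{\theta\le\mu:F(\theta)\ge\frac12\}$ or in $\{\theta\ge\mu:F(\theta)\le\frac12\}$.*

PROOF. By (2.2) and the Glivenko–Cantelli theorem,

$$d\nu_n/d\nu\propto\exp\{-n[\tfrac12(\theta-\bar X_n)^2+\psi(F(\theta))+o(1)]\},$$

where $o(1)$ is uniform on $\mathscr R$. For the first assertion of (1), bound the normalizing integral below by the integral over a small interval about a minimizer. For the second, compare $[-T,T]$ with $[T+1,T+2]$ or its reflection.

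If $F$ took the same value at two minimizers, their midpoint would give a smaller value of the criterion. Next suppose that $F(\mu)\ge\frac12$. Any $\theta>\mu$ gives a larger value than $\mu$ does. Any $\theta$ with $F(\theta)<\frac12$ gives a larger value than a median in $(\theta,\mu]$ does. The case $F(\mu)\le\frac12$ is symmetric. □

## 3. Upper bounds

THEOREM 1. (1) *Let $F$ be continuous and strictly increasing on $\mathscr R$, and let $\nu$ be any prior. For disjoint compact sets $D_0,\dots,D_d$ and $\varepsilon>0$,*

$$P\{\nu_n(D_j)\ge\varepsilon\text{ for all }j\}=O(n^{-d/2}).\tag{3.1}$$

*Almost surely, the support of every limit point of $\{\nu_n\}$ has at most three points.*

(2) *If $\alpha_0$ is standard normal and $\operatorname{supp}\nu=\mathscr R$, the last assertion holds for every continuous $F$.*

PROOF. (1) Let $d\ge1$, and fix distinct points $\theta_0,\dots,\theta_d$. If one of them is the median, label it $\theta_0$. Put

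$$b_j=-\psi'(F(\theta_j)),$$

so that $b_1,\dots,b_d$ are nonzero. For small $\delta>0$ let

$$I_j=(\theta_j-\delta,\theta_j+\delta),\quad L_j=(\theta_j-2\delta,\theta_j-\delta),\quad R_j=(\theta_j+\delta,\theta_j+2\delta).$$

Let $V$ be the union of the $L_j$ and $R_j$, $1\le j\le d$. Let $G_n$ be the set of samples for which

$$\sup_\theta\big|F_n\{(-\infty,\theta]\setminus V\}-F\{(-\infty,\theta]\setminus V\}\big|\le\delta.\tag{3.2}$$

Exchanges and their inverses preserve $G_n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $P(G_n^c)$ is exponentially small. On $G_n$ we have $\sup|F_n-F|\le F\{V\}+2\delta$, which tends to 0 with $\delta$.

A $j$-exchange increases $nF_n(\theta)$ by one on $I_j$ and leaves it unchanged on the other $I_i$. It moves one observation by at most $4\delta$, and $\ell$ is uniformly continuous on compact sets. By (2.3), it therefore changes $\Lambda_n$ by $b_j$ on $I_j$ and by 0 on the other $I_i$, up to an error that is uniformly small on $G_n$ when $\delta$ is small and $n$ is large.

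Suppose that every $\nu(I_i)$ is positive. The $Z_i$ of (2.4) then change in the same way. For all sufficiently small $\delta$ and all large $n$, the vector $z$ thus satisfies both (2.5) and the hypothesis of Lemma 2 with $v_j=b_je_j$.

If every $\nu_n(I_j)$ is at least $\varepsilon$, then $\|z\|\le d\log(1/\varepsilon)$. Applying Lemma 2 to the last $n-m$ observations gives

$$P\{G_n,\ \min_j\nu_n(I_j)\ge\varepsilon\,|\,X_1,\dots,X_m\}\le C(n-m)^{-d/2},\qquad0\le m<n.\tag{3.3}$$

This bound is trivial if some $\nu(I_i)$ is zero. Note that $\delta$ does not depend on $\varepsilon$.

Cover $D_0\times\dots\times D_d$ by finitely many such boxes $I_0\times\dots\times I_d$, say $N$ of them. On the event in (3.1), one box has mass at least $\varepsilon^{d+1}/N$ under the product of $d+1$ copies of $\nu_n$. Each of its sides then has at least this mass under $\nu_n$. Thus (3.3) with $m=0$ gives (3.1).

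For $d=3$ the bound is summable. Apply the Borel–Cantelli lemma to all rational $\varepsilon$ and all quadruples of disjoint compact intervals with rational endpoints. This excludes limit points with four support points.

(2) By Lemma 4, a.s. every nonzero limit point is carried by some $S(\mu)$. Any four of its support points $\theta_0<\theta_1<\theta_2<\theta_3$ must therefore satisfy

$$F(\theta_0)<F(\theta_1)<F(\theta_2)<F(\theta_3),\qquad F(\theta_1)\ne\tfrac12,\quad F(\theta_2)\ne\tfrac12.\tag{3.4}$$

Fix such a quadruple, and keep the definitions of $I_j$, $b_1$ and $b_2$. Since $F$ is continuous, its support contains points $x_1<x_1'$ in $(\theta_0,\theta_1)$, $x_2$ in $(\theta_1,\theta_2)$ and $x_3$ in $(\theta_2,\theta_3)$. Use exchanges between $\delta$-neighborhoods of these points: from $x_1$ to $x_1'$, from $x_2$ to $x_1$, and from $x_3$ to $x_2$. Define $G_n$ by (3.2), with $V$ the union of the neighborhoods.

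Here $\ell(y'-\theta)-\ell(y-\theta)$ equals $(y'-y)\theta$ plus a term free of $\theta$. Put $t=(\theta_i-\theta_0)_{i=1}^3$. Up to uniformly small errors, the three exchanges change $z$ by

$$(x_1'-x_1)t,\qquad(x_1-x_2)t+b_1e_1,\qquad(x_2-x_3)t+b_2e_2.$$

These vectors form a basis, so Lemma 2 gives (3.3) with $d=3$. Countably many of the resulting open boxes cover the quadruples satisfying (3.4), and the Borel–Cantelli lemma applies again. □

REMARK. Continuity of $F$ cannot simply be dropped, since Theorem 3 of Doss (1985b) has diffuse limit points.

The same argument applies to ordinary likelihoods.

THEOREM 2. *Let the sample space and the parameter space be separable metric spaces, and let the densities $p_\theta(x)$ be positive and jointly continuous. Let the data be i.i.d. from any $P$, and take any prior for which Bayes's formula is a.s. well defined. Almost surely, for every weak limit point $\pi$ of the posterior there are functions $g_0,g_1,g_2$ such that*

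$$\log p_\theta=g_0+t_0(\theta)+t_1(\theta)g_1+t_2(\theta)g_2\quad\text{on }\operatorname{supp}P,\qquad\theta\in\operatorname{supp}\pi.$$

PROOF. Call $(\theta_0,\dots,\theta_3)$ *free* if the components of $v=(\log(p_{\theta_j}/p_{\theta_0}))_{j=1}^3$ are linearly independent modulo constants on $\operatorname{supp}P$. In that case there are $x_0,\dots,x_3\in\operatorname{supp}P$ such that the vectors $v_j=v(x_j)-v(x_0)$ form a basis.

Take $R_j$, $L_j$ and $I_i$ to be small open neighborhoods of $x_0$, $x_j$ and $\theta_i$. By joint continuity, Lemma 2 applies to the log posterior odds of the $I_i$, with no restriction on the samples. So the probability that all four $I_i$ have posterior mass at least $\varepsilon$ is $O(n^{-3/2})$.

Countably many such boxes cover the free quadruples. Hence a.s. no limit point has a free quadruple in its support, which is the assertion. □

Dimension two does occur. Take the model $N_2(\theta,I)$, a uniform prior on the unit circle, and $N_2(0,I)$ data. The posterior density is proportional to $\exp(\theta\cdot\sum X_i)$, so by planar recurrence the prior itself is a limit point.

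## 4. Lower bounds and examples

### *(a) The exact set of limit points.*

Let

$$h(\theta)=\psi(F(\theta))-E\ell(X_1-\theta),\qquad h_*=\min h,\qquad S=\{\theta:h(\theta)=h_*\}.$$

ASSUMPTIONS.

A1. $\ell$ is continuously differentiable, $\alpha_0'(x)\to0$ as $|x|\to\infty$, $E|\ell(X_1)|<\infty$, and $E\sup_{|\theta|\le T}\ell'(X_1-\theta)^2<\infty$ for every $T$.

A2. $F$ has a positive density $f$, and $\log f$ is locally Lipschitz.

A3. $\nu$ has a positive continuous density.

A4. The median of $F$ is not in $S$.

Under A1 and A2, $h$ is continuously differentiable and tends to infinity at $\pm\infty$. Thus $S$ is compact and nonempty. For standard normal $\alpha_0$, A1 says that $F$ has a finite variance, and $S=S(EX_1)$ is the set in Theorem 2 of Doss (1985b). Given A2, Assumption A4 then says that the mean differs from the median.

THEOREM 3. *Assume* A1–A4.

(1) *Let $\pi$ be a probability measure whose support consists of exactly $k$ points of $S$. For every sufficiently small weak neighborhood $\mathscr N$ of $\pi$, there are $c,C>0$ such that for all large $n$,*

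$$cn^{-(k-1)/2}\le P\{\nu_n\in\mathscr N\}\le Cn^{-(k-1)/2}.$$

(2) *Almost surely, $\{\nu_n\}$ is tight, and its limit points are exactly the probability measures carried by at most three points of $S$.*

(3) *The random measure $\nu_n$ converges in law to $\delta_\zeta$, where $\zeta$ is a random variable whose support is $S$.*

PROOF. The main task is the lower bound in (1). We start from an event of positive probability on which the atoms of $\pi$ dominate the rest of $S$. Exchanges then bring the log odds within a bounded distance of their targets, and shifts of order $1/n$ make the remaining error small.

*Step 1. Expansion of $\Lambda_n$.* Let $q(x)=\sup_{|\theta|\ge T-1}\ell(x-\theta)$. By monotone convergence, $T$ can be fixed so that $S\subset(-T+1,T-1)$ and $Eq(X_1)<-h_*-\log2-2$. By (2.2) and the strong law, a.s. for large $n$,

$$\Lambda_n(\theta)\le-n(h_*+1),\qquad|\theta|\ge T.\tag{4.1}$$

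By the definition of $q$, this remains true if each observation is moved by at most 1.

On $[-T,T]$, the uniform strong law gives $\Lambda_n/n\to-h$ uniformly. Consequently, a.s.,

$$d\nu_n/d\nu\to0\quad\text{uniformly outside any open set containing }S.\tag{4.2}$$

Put $c_n=-nh_*+\sum_i[\ell(X_i)-E\ell(X_1)]$, so that $c_n=-nh_*+o(n)$ a.s. Define $W_n$ on $[-T,T]$ by

$$\Lambda_n(\theta)=c_n-n[h(\theta)-h_*]+\sqrt n\,W_n(\theta).\tag{4.3}$$

By (2.2) and Taylor's theorem, $W_n$ differs by a uniform $o_p(1)$ from the empirical process indexed by

$$\xi_\theta(x)=\ell(x-\theta)-\ell(x)-\psi'(F(\theta))I(x\le\theta).$$

The indicators of half-lines form a Donsker class. So does a square integrable family that is Lipschitz in a bounded parameter with a square integrable Lipschitz constant (van der Vaart, 1998, Examples 19.6 and 19.7). Hence $W_n$ converges in law, in the uniform norm, to a continuous centered Gaussian process $W$ with the covariances of the $\xi_\theta(X_1)$.

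*Step 2. A favorable event.* Write $\pi=\sum_{j=0}^dp_j\delta_{\theta_j}$, where $d=k-1$, and let $y_j=\log(p_j/p_0)$. Use $b_j,I_j,L_j,R_j$ and $G_n$ from the proof of Theorem 1(1), with $\delta\le\frac18$. By A4, $b_0$ is also nonzero. Let

$$J_j=[\theta_j-2\delta,\theta_j+2\delta],\qquad I'=\bigcup_{j=0}^d(\theta_j-\tfrac12\delta,\theta_j+\tfrac12\delta),\qquad U=\max_j1/f(\theta_j).$$

Fix $\varepsilon\in(0,\frac12)$, and let $E_n$ be the set of samples for which

$$|z_j-y_j|\le2\varepsilon\quad(1\le j\le d),\qquad\nu_n\Big(\bigcup_jI_j\Big)\ge1-\varepsilon.$$

It will be shown that, for every sufficiently small $\delta$ and all large $n$,

$$P(E_n)\ge cn^{-d/2}.\tag{4.4}$$

Let $\eta>0$ be small; it is fixed in Step 4. For $\tau<\delta/2$ put

$$w_j(x)=(1-|x-\theta_j|/\tau)_+,\qquad w=\sum_{j=0}^dw_j,\qquad H=\sum_{j=0}^dw_j/b_j.$$

The function $H'/f$ is bounded and has mean zero under $F$. The reproducing kernel Hilbert space of $W$ therefore contains

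$$\theta\mapsto\int\xi_\theta H'\,dx=-\int[\ell'(x-\theta)-\ell'(x)]H(x)\,dx-\psi'(F(\theta))H(\theta).$$

As $\tau\to0$, the first term on the right is $O(\tau)$ and the second differs from $w$ by $o(1)$, both uniformly. The support of a centered Gaussian law on a separable Banach space is the closure of its reproducing kernel Hilbert space (van der Vaart and van Zanten, 2008, Lemma 5.1). Thus, for all small $\tau$,

$$P\{\sup|W-w|<\eta\}>0.\tag{4.5}$$

Fix such a $\tau$, and let $B_n$ be the event on which the following conditions hold.

- (i) The sample is in $G_n$, and $\sup|W_n-w|<\eta$.
- (ii) $\sum_iq(X_i)-\min\gamma_n\le c_n$.
- (iii) $F_n(-T)\ge\frac12F(-T)$ and $1-F_n(T)\ge\frac12(1-F(T))$.
- (iv) No subinterval of $[-T,T]$ of length $2U/n$ contains more than $\eta\sqrt n$ observations.
- (v) $\sup_{|\theta|\le T}|n^{-1}\sum_i\ell'(X_i-\theta)-E\ell'(X_1-\theta)|\le\delta$.

Apart from the condition on $W_n$, these conditions have probabilities tending to one. So (4.5) gives $\liminf P(B_n)>0$.

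On $B_n$, for large $n$,

$$|Z_j-c_n-\sqrt n|\le2\eta\sqrt n\quad(0\le j\le d),\qquad\Lambda_n\le c_n+\eta\sqrt n\quad\text{off }I'.\tag{4.6}$$

The upper bounds follow from (4.3) and (ii). For the lower bound on $Z_j$, integrate over $|\theta-\theta_j|\le1/n$. This interval has prior mass at least $c/n$, and $n(h-h_*)$ is bounded on it.

If $d=0$, (4.6) already proves (4.4). Assume from now on that $d\ge1$.

*Step 3. Coarse adjustment.* Represent the sample as $x(K)$, as in (2.6) with $r=n$. For a large constant $M$, the event

$$B_n'=B_n\cap\{r_j\ge\kappa n\text{ and }|K_j-r_j/2|\le M\sqrt n\text{ for }1\le j\le d\}$$

still has probability bounded away from zero. On this event, (4.6) gives $\|z-y\|\le5d\eta\sqrt n$ for large $n$. Also, $K$ is at distance of order $n$ from the boundary of $Q$. Lemma 1(2) therefore provides a sample $x'=x(k')$ with

$$\|k'-K\|\le10d\eta\sqrt n/b,\qquad|z_j(x')-y_j|\le|b_j|.\tag{4.7}$$

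*Step 4. Fine adjustment.* Choose smooth functions $0\le\chi_j\le1$ that equal 1 on $I_j$ and vanish outside $J_j$. For $u\in[-U,U]^d$, put $u_0=0$ and

$$g_u(x)=x+n^{-1}\sum_{j=1}^du_j\chi_j(x).$$

For large $n$ this is an increasing diffeomorphism that preserves each $J_j$. Let $g_ux'$ be the result of applying it to every point of $x'$.

We first check that the two adjustments preserve the dominance of $I'$. Here $c_n$ keeps its value at the original sample. Observations move only within the $J_j$. So (ii) still gives $\Lambda_n\le c_n$ outside $[-T,T]$, and $F_n(\pm T)$ is unchanged.

By (iii) and (2.3), each exchange changes $\Lambda_n$ on $[-T,T]$ by at most a constant. On the same interval, $g_u$ changes $\sum_i\ell(x_i-\theta)$ by $O(1)$. By (iv) and (4.7), it changes $nF_n(\theta)$ by at most $(1+10d/b)\eta\sqrt n$.

For large $n$, the total change in $\Lambda_n$ on $[-T,T]$ is thus at most $C_1\eta\sqrt n$, with $C_1$ independent of $\eta$. Fix $\eta$ so that $(C_1+2)\eta\le\frac14$. By (4.6), both $x'$ and $g_ux'$ satisfy

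$$\int_{\mathscr R\setminus I'}e^{\Lambda_n}\,d\nu\le e^{-\sqrt n/2}\min_je^{Z_j}.\tag{4.8}$$

We next compute the effect of $g_u$ on $z$. Since $g_u$ preserves ranks, for $\theta\in I_j$ we have

$$\begin{aligned}\Lambda_n(g_u\theta;\,g_ux')-\Lambda_n(\theta;\,x')={}&\sum_i[\ell(g_ux_i'-\theta-u_j/n)-\ell(x_i'-\theta-u_j/n)]\\&+\sum_i[\ell(x_i'-\theta-u_j/n)-\ell(x_i'-\theta)].\end{aligned}\tag{4.9}$$

The first sum is bounded in absolute value by $U\sup_{[-2T,2T]}|\ell'|$ times the fraction of the sample lying in $\bigcup J_i$. On $G_n$, this fraction tends to zero with $\delta$.

For the second sum, use the mean value theorem, (v), and the fact that only $O(\sqrt n)$ points were exchanged. For small $\delta$ and large $n$, this sum is uniformly close to $\beta_ju_j$, where

$$\beta_j=-E\ell'(X_1-\theta_j)=-b_jf(\theta_j)\ne0.$$

The second equality is the equation $h'(\theta_j)=0$.

Now change variables from $\theta$ to $g_u\theta=\theta+u_j/n$ in the integral over $I_j$. By A3, the prior density changes by a factor $1+o(1)$. By (4.8), replacing the translated interval by $I_j$ also costs a factor $1+o(1)$. Hence, for small $\delta$ and large $n$,

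$$|z_j(g_ux')-z_j(x')-\beta_ju_j|\le\varepsilon\qquad\text{for all }j\text{ and }u.$$

Since $|\beta_j|U\ge|b_j|$, the residuals in (4.7) can be cancelled to within $\varepsilon$ by some $u$ in a fixed finite grid $\mathscr U\subset[-U,U]^d$. For this $u$, (4.8) shows that $g_ux'\in E_n$.

*Step 5. The cost of the adjustments.* Let $\mathscr C_n$ be the symmetric set of samples $x$ such that $g_ux\in E_n$ for some $u\in\mathscr U$. Put $M'=M+10d\eta/b$.

Consider the event that $r_j\ge\kappa n$ for all $j\ge1$, and that $x(k')\in\mathscr C_n$ for some $k'$ with $\max_j|k_j'-r_j/2|\le M'\sqrt n$. This event is $\mathscr G$-measurable and contains $B_n'$. On it, the local de Moivre–Laplace theorem gives $P(K=k'|\mathscr G)\ge cn^{-d/2}$. Therefore

$$P\{X\in\mathscr C_n\}\ge cn^{-d/2}.$$

By A2, the density of $g_u(X_1)$ is at most $e^{C/n}f$. It follows that

$$P\{X\in\mathscr C_n\}\le\sum_{u\in\mathscr U}P\{g_uX\in E_n\}\le|\mathscr U|\,e^CP(E_n).$$

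This proves (4.4).

*Step 6. Conclusion.* Given $\mathscr N$, the event $E_n$ implies $\nu_n\in\mathscr N$ when $\varepsilon$ and $\delta$ are small. This gives the lower bound in (1). The upper bound follows from (3.1).

If $k\le3$, then (4.4) and (3.3) allow Lemma 3 to be applied to $E_n\cap G_n$ with $s=d/2$. (For $d=0$ the required upper bound is trivial.) Letting $\varepsilon$ and $\delta$ decrease along a sequence shows that $\pi$ is a.s. a limit point. Apply this to a countable dense set of such $\pi$, and recall that the set of limit points is closed. Tightness and the reverse inclusion follow from (4.2) and Theorem 1. This proves (2).

For distinct $\theta,\theta'\in S$, A4 shows that $\xi_\theta-\xi_{\theta'}$ has a jump. Thus $\operatorname{Var}(W(\theta)-W(\theta'))>0$. A continuous Gaussian process on a compact metric space with this property a.s. has a unique maximizer (Kim and Pollard, 1990, Lemma 2.6). Let $\zeta$ be the maximizer of $W$ on $S$.

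Suppose that $W_n\to W$ uniformly, and let $O$ be an open set containing $\zeta$. By compactness,

$$\limsup_n\sup_{[-T,T]\setminus O}\{W_n-\sqrt n(h-h_*)\}\le\sup_{S\setminus O}W<W(\zeta).$$

On $|\theta-\zeta|\le1/n$, the expression in braces tends uniformly to $W(\zeta)$. So the posterior restricted to $[-T,T]$ tends to $\delta_\zeta$. The extended continuous mapping theorem and (4.2) give the convergence in (3). Finally, (4.5) with $d=0$ and $\eta<\frac12$ shows that $\zeta$ falls in every neighborhood of every point of $S$ with positive probability. □

COROLLARY 1. *Assume* A1–A4 *and $\int|\theta|\,\nu(d\theta)<\infty$. Then $\hat\theta_n$ converges in law to $\zeta$, and a.s. its set of limit points is $[\min S,\max S]$.*

PROOF. By (4.2), $\int_{|\theta|>T}|\theta|\,\nu_n(d\theta)\to0$ a.s. The assertions now follow by taking means in parts (2) and (3) of Theorem 3. □

### *(b) The possible sets $S$.*

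Theorem 3 shows that Theorem 1 is sharp only if large sets $S$ occur. The next result identifies the sets that do occur for the normal prior guess.

THEOREM 4. *Let $\alpha_0$ be standard normal, and let $D$ be a nonempty compact set. There is an $F$ with a positive density and a finite mean for which $S(EX_1)=D$ if and only if*

$$\operatorname{diam}D<(2\log2)^{1/2}.$$

*In that case $F$ can be chosen to be infinitely differentiable and to satisfy* A1, A2 *and* A4.

PROOF. Let $s_1=\min D$ and $s_2=\max D$. Suppose that $D=S(\mu)$. By Lemma 4(2), whose proof does not involve $\nu$, both points lie on the same side of $\mu$. Since $0<F<1$,

$$\tfrac12(s_2-s_1)^2\le\tfrac12\big|(s_1-\mu)^2-(s_2-\mu)^2\big|=|\psi(F(s_2))-\psi(F(s_1))|<\log2.$$

Conversely, suppose that the diameter condition holds. Choose $\mu>s_2$ and $r$ such that $\mu-s_1<r<(2\log2)^{1/2}$. On $(\mu-r,\mu+r)$, define $F_0(\theta)\in(\frac12,1)$ by

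$$\psi(F_0(\theta))+\log2=\tfrac12[r^2-(\theta-\mu)^2].$$

This function is smooth, with $F_0'>0$ to the left of $\mu$ and $F_0'(\mu)=0$.

Take a smooth function $\omega\ge0$ whose zero set is $D$ and which has $\omega'>0$ on $(s_2,\infty)$. To obtain one, sum sufficiently small bump functions over the bounded gaps of $D$, and use $\exp(-1/\operatorname{dist}(\theta,D))$ on the two unbounded gaps.

Fix $s_0\in(\mu-r,s_1)$, and put $F=F_0+t\omega$ on $[s_0,\mu]$. For small $t>0$ we have $F'>0$ and $F<1$ on this interval. Since $F(s_0)>F_0(s_0)$, this function extends to a c.d.f. with a smooth positive density and normal tails such that $F(\mu-r)>F_0(s_0)$.

There is positive mass on each side of $[\mu-r,\mu]$. By moving part of it far out, we obtain one such extension with mean above $\mu$ and another with mean below $\mu$. A convex combination of the two has mean $\mu$, and we take it as $F$.

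On $(\mu-r,\mu]$ we have $F\ge F_0$, with equality exactly on $D$. Also $F(\mu-r)>\frac12$, and $F$ is increasing. Hence

$$\psi(F(\theta))+\log2\ge\tfrac12[r^2-(\theta-\mu)^2]$$

on all of $\mathscr R$, with equality exactly on $D$. Thus $S(\mu)=D$. The median is less than $\mu-r$, so A4 holds. □

EXAMPLES. Since $(2\log2)^{1/2}>1$, one may take $D=[0,1]$. Let $\nu$ be normal. Then the Bayes estimate has a limit law with support $[0,1]$, although the data have a smooth density with normal tails. Almost surely, the posterior approaches every mixture of three point masses in $[0,1]$, and no measure with four support points. If $D$ is the Cantor set, one obtains the example in the Introduction.

### *(c) The Cauchy example.*

Let $C_\sigma$ be the Cauchy c.d.f. with median 0 and scale $\sigma$. Theorem 4 and Corollary 4 of Doss (1985b) both require $\sigma$ to be sufficiently large. A restriction is needed for the first of these results, but not for the second. Put

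$$\sigma_*^2=\max_t\,[-(\psi\circ C_1)''(t)].$$

The maximum exists and is positive, because $\psi\circ C_1$ is bounded and nonconstant and its second derivative vanishes at infinity. Numerically, $\sigma_*$ is about 0.26.

THEOREM 5. *Let $\alpha_0$ be standard normal, $\operatorname{supp}\nu=\mathscr R$ and $F=C_\sigma$.*

(1) *If $\sigma\ge\sigma_*$, then a.s. every point mass is a limit point of $\{\nu_n\}$. If $\sigma<\sigma_*$, there is an open interval to which, a.s., no limit point gives mass.*

(2) *If $\int|\theta|\,\nu(d\theta)<\infty$, then for every $\sigma>0$, a.s. every real number is a limit point of $\{\hat\theta_n\}$.*

PROOF. Each $\bar X_n$ has the law $C_\sigma$, so the sequence visits any open interval infinitely often with positive probability. By the Hewitt–Savage law, a.s. every real number is a limit point of $\{\bar X_n\}$. Put $\Phi(\theta)=\frac12\theta^2+\psi(C_\sigma(\theta))$. Then $S(\mu)$ is the set of minimizers of $\Phi(\theta)-\mu\theta$.

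(1) If $\sigma\ge\sigma_*$, then $\Phi''$ is nonnegative, analytic and not identically zero. Hence $\Phi$ is strictly convex, and $S(\Phi'(a))=\{a\}$ for every $a$. If $\sigma<\sigma_*$, then $\Phi''<0$ on an open interval, and this interval meets no $S(\mu)$. Lemma 4 gives both assertions.

(2) The sets $S(\mu)$ are monotone in $\mu$, have a closed graph, and tend to $\pm\infty$ with $\mu$. Their convex hulls therefore cover $\mathscr R$. By Lemma 4, a.s. every $a$ such that $S(\mu)=\{a\}$ for some $\mu$ is a limit point of $\{\hat\theta_n\}$. Since the set of limit points is closed, it remains to treat a fixed rational $a$ with $\min S(\mu)<a<\max S(\mu)$.

Choose $T$ with $S(\mu)\subset(-T,T)$. Let $m_n(t)$ be the mean of the probability measure on $[-T,T]$ proportional to

$$\exp\{t\theta-\tfrac12n\theta^2-\gamma_n(nF_n(\theta))\}\,\nu(d\theta).$$

For $t=\sum X_i$, this measure is the posterior conditioned on $[-T,T]$. We have $0<m_n'\le T^2$, and there is a unique $t_n$ with $m_n(t_n)=a$. It depends only on the restriction of $F_n$ to $[-T,T]$.

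If $\mu'>\mu$, every minimizer of $\Phi(\theta)-\mu'\theta$ on $[-T,T]$ is at least $\max S(\mu)$. If $\mu'<\mu$, every minimizer is at most $\min S(\mu)$. The argument of Lemma 4 thus shows that $t_n/n\to\mu$ whenever $\sup|F_n-F|\to0$.

For $0<\varepsilon<1$, let $E_n=\{|\sum X_i-t_n|\le\varepsilon\}$. Along the times at which $E_n$ occurs we have $\bar X_n\to\mu$, and Lemma 4 gives $|\hat\theta_n-a|\le T^2\varepsilon+o(1)$. So it is enough to verify the hypotheses of Lemma 3 with $s=1$.

For the upper bound, condition on $X_1,\dots,X_m$, on which of the later observations exceed $T$, and on the values of those that do not. This fixes $t_n$. The remaining $r$ observations are i.i.d. copies of a Cauchy variable $Y$ conditioned to exceed $T$. If $Y'$ is an independent copy, the characteristic function $\varphi$ of $Y$ satisfies

$$1-|\varphi(t)|^2\ge(1-\cos1)\,P\{1\le|t(Y-Y')|\le2\}\ge c|t|,\qquad|t|\le1.$$

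By the inequality of Esseen (1968), the sum of the $r$ observations falls in any interval of length 2 with probability at most $C\int_{-1}^1|\varphi|^r\,dt\le C/(1+r)$. Averaging over the binomial variable $r$ gives

$$P(E_n|X_1,\dots,X_m)\le C/(n-m).$$

For the lower bound, put $\Sigma=X_2+\dots+X_n$. The events $\{\Sigma\le(\mu-3)n\}$ and $\{\max_{i\ge2}X_i<n\}$ have probabilities bounded away from zero. Both are decreasing, so they are positively correlated (Harris, 1960). For large $M$, their intersection with $\{\Sigma\ge-Mn\}$ still has probability bounded away from zero.

Let $t_n'$ be the value taken by $t_n$ when $X_1>T$. It is a function of $X_2,\dots,X_n$, and $t_n'/n\to\mu$ a.s. Thus, for some $M'$ and with probability at least $c$,

$$\max_{i\ge2}X_i<n\qquad\text{and}\qquad2n\le t_n'-\Sigma\le M'n.$$

Given such values of $X_2,\dots,X_n$, the observation $X_1$ falls within $\varepsilon$ of $t_n'-\Sigma$ with probability at least $c/n^2$. In that case $E_n$ occurs, and $X_1$ is the only observation exceeding $n$. The $n$ choices of this exceptional observation give disjoint events. Hence $P(E_n)\ge c/n$. □

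## 5. Summary

For a continuous, strictly increasing $F$, the posterior based on $\mathscr D_\alpha^*$ is divided among $k$ given separated compact regions with probability $O(n^{-(k-1)/2})$. Its limit points therefore have at most three support points. For the standard normal prior guess, smooth densities with normal tails attain both the exponent and the number three.

For this prior guess, Theorems 3 and 4 give a complete description under A1–A4. The set $S$ can be any nonempty compact set of diameter less than $(2\log2)^{1/2}$. The limit points of the posterior are the probability measures carried by at most three points of $S$. If $\nu$ has a mean, the limit points of the Bayes estimate fill the convex hull of $S$.

Two cases are not settled here. The bound of three has not been established for a nonnormal $\alpha_0$ when $F$ has intervals of constancy. The exact set of limit points has not been determined when $S$ contains the median together with other points.
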